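# On Worst-case Error of Phase-only Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work asks how accurately all signals in $\mathbb C^d$ can be recovered from the phase of $m$ linear measurements when $m$ is too small for exact recovery. We measure the error by the largest angle between two signals with identical phases. For every matrix with $m\le 3d-3$ rows, this angle is at least $(3d-2-m)/(80d)$. For Gaussian matrices we locate the threshold. If $m\le(4-\delta)d$ and $d$ is large, then with probability at least $1-e^{-d}$ the angle exceeds a positive constant depending only on $\delta$, whereas it vanishes almost surely when $m\ge 4d-4$. The same holds for a Gaussian perturbation of any fixed matrix, with a constant that also depends on the relative size of the perturbation. For affine measurements, no choice of offset removes the error of these random matrices. Whether an unperturbed matrix can have vanishing error at a ratio $m/d\in[3,4)$ is left open.

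## 1 Introduction

Let $x\in\mathbb C^d$ be a signal and $A\in\mathbb C^{m\times d}$ a measurement matrix. Phase-only reconstruction is the recovery of $x$, up to a positive scalar, from $\mathrm{sign}(Ax)$. Here $\mathrm{sign}(z)=z/|z|$ acts entrywise and $\mathrm{sign}(0)=0$. In this paper we ask whether measurements can be saved if every signal has to be recovered only approximately.

The problem goes back to the study of Fourier phase by Hayes, Lim and Oppenheim [14]. Chen and Ng [5] developed a theory for general matrices. They proved that $2d-1$ generic measurements recover generic signals, and that the minimal number $m(d)$ for recovering all signals lies between $2d$ and $4d-2$. For affine measurements $\mathrm{sign}(Ax+b)$ they placed the minimal number $m'(d)$ between $2d+1$ and $3d$. They also discussed why simulations give useful estimates below the uniqueness threshold [5, Remark 4]. For sparse signals, Jacques and Feuillen [16] proved exact recovery of a fixed signal, Chen and Ng [6] obtained a uniform guarantee, and Chen, Lai and Maleki [4] studied phase transitions. Worst-case error bounds are known for the signs of real measurements [17]. These rest on the finiteness of the set of observations, whereas complex phases form a continuum. We are not aware of an earlier dimension-free lower bound on the error in the range $m\ge 2d-1$, where almost every signal can be recovered exactly.

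Write $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors of $\mathbb C^d=\mathbb R^{2d}$, and define the *worst-case error*
$$
\Delta(A)=\sup\{\angle(x,y):\ x,y\neq0,\ \mathrm{sign}(Ax)=\mathrm{sign}(Ay)\}.
$$
Every decoder has worst-case angular error at least $\Delta(A)/2$. A decoder that returns any nonzero signal consistent with the data has error at most $\Delta(A)$.

For magnitudes, the corresponding question has an immediate answer. If an injective $A$ fails to do phase retrieval, then it confuses two orthogonal signals (see [2, Lemma 9]). Phases behave differently. When exact recovery fails, it fails along a circle of signals, but the $m$ measurements cut this circle into as many as $2m$ arcs, and different arcs have different phases. The resulting error can be as small as $\pi/m$ (Remark 1). One might therefore hope that $\Delta(A)\to0$ in high dimension with far fewer rows than exact recovery needs.

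We prove that this cannot happen for any matrix with $m\le(3-\delta)d$ (Theorem 2). Our main result is that, with high probability, it does not happen for Gaussian or Gaussian-perturbed matrices with $m\le(4-\delta)d$ (Theorem 3). The constant $4$ is sharp.

Several ideas are borrowed. Making many measurements vanish in order to obtain a bound near $3d$ is a device of Finkelstein [11]; see also [10, Lemma 13] and [13]. Lemma 2 is a plank lemma in the spirit of Bang [3] and Ball [1], with a regularized form of Forster's scaling [12]. The proof of Theorem 3 starts from the topological lower bound for phase retrieval [15, 19]. It then uses the principle that transversality turns approximate intersections into exact ones, see [9]. The perturbation model is that of smoothed analysis [18].

Section 2 describes the failure of exact recovery. Section 3 treats arbitrary matrices, and Section 4 treats random matrices. Section 5 covers affine measurements, and Section 6 concludes.

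### 1.1 Preliminaries

We assume $d\ge2$. The $j$-th row of $A$ is $\gamma_j^T$, and $A^S$ consists of the rows indexed by $S\subset[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The singular values of a matrix $X$ with two columns are $s_1(X)\ge s_2(X)$. A standard Gaussian matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

Every subset of a ball of radius $R$ in $\mathbb R^D$ contains a $t$-net of itself with at most $(1+2R/t)^D$ points.

We say that $A$ *does phase retrieval* if $|Ax|=|Ay|$ implies $y=e^{i\varphi}x$ for some real $\varphi$. We use three published results.

* **(F1)** If $m\ge4d-4$, then almost every $A\in\mathbb C^{m\times d}$ does phase retrieval [7].
* **(F2)** If $d>4$ and $A\in\mathbb C^{m\times d}$ does phase retrieval, then $m\ge4d-2-2\alpha$, where $\alpha\le\log_2d$ is the number of ones in the binary expansion of $d-1$ [15, 19].
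* **(F3)** An $m\times d$ matrix with independent real $N(0,1)$ entries has norm greater than $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [8].

## 2 Ambiguous Planes

We call a two-dimensional real subspace of $\mathbb C^d$ an *ambiguous plane* of $A$ if it has a basis $x,y$ with
$$
\mathrm{Im}\big(\overline{\gamma_j^Tx}\,\gamma_j^Ty\big)=0\qquad\text{for all }j\in[m].\tag{1}
$$
Equivalently, each $\gamma_j^T$ restricts to the plane as a complex multiple of a real-valued linear functional. In particular, (1) then holds for every basis of the plane.

The equivalence of (b) and (c) below is a form of [2, Theorem 4].

**Lemma 1.** *The following are equivalent: (a) $\Delta(A)=0$; (b) $A$ has no ambiguous plane; (c) $A$ does phase retrieval. If they fail, then $\Delta(A)\ge\pi/m$.*

**Proof:** Assume (b), and let $x,y\neq0$ have the same phases. Then (1) holds, so $y=tx$ with $t$ real. If $t<0$, then $Ax=0$ and $x,ix$ span an ambiguous plane. Hence $t>0$, which gives (a).

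If there is an ambiguous plane, the zero sets of the nonzero real functionals are at most $m$ lines in it. The phases are constant on each open sector between these lines, and one sector has angle at least $\pi/m$. Thus $\Delta(A)\ge\pi/m$.

Finally,
$$
|\gamma_j^T(x+iy)|^2-|\gamma_j^T(x-iy)|^2=-4\,\mathrm{Im}\big(\overline{\gamma_j^Tx}\,\gamma_j^Ty\big).
$$
Every pair of signals has the form $x\pm iy$, and $x+iy=e^{2i\varphi}(x-iy)$ if and only if $x\sin\varphi=y\cos\varphi$. This proves that (b) and (c) are equivalent. $\square$

By (F1) and (F2), it follows that $m(d)=4d-O(\log d)$. Below $m(d)$, however, Lemma 1 only gives an error of order $1/m$.

**Remark 1.** The bound $\pi/m$ cannot be improved in general. Let $d=2$, $m\ge3$ and $\gamma_j^T=(\cos\frac{j\pi}m,\sin\frac{j\pi}m)$. The left side of (1) is a real quadratic form in $\gamma_j$, so (1) forces its three coefficients to vanish. If $x_1,x_2$ are linearly independent over $\mathbb R$, this gives $y\in\mathbb Rx$. Otherwise $x\in e^{i\varphi}\mathbb R^2$ for some $\varphi$, and every signal with the same phases lies in the same plane and the same sector. Hence $\Delta(A)=\pi/m$. So a matrix can approximate all signals arbitrarily well without recovering all of them.

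## 3 Arbitrary Matrices

We begin with the number of measurements needed to keep the error below a right angle.

**Theorem 1.** *If $m\le2d-2$, then $\Delta(A)\ge\pi/2$ for every $A\in\mathbb C^{m\times d}$. For $m=2d-1$ there is a matrix with $\Delta(A)<\pi/2$.*

**Proof:** If $A$ is not injective, then $\Delta(A)=\pi$. Otherwise split $[m]$ into sets $S,S^c$ of size at most $d-1$, and choose nonzero $x,y$ with $A^Sx=0$ and $A^{S^c}y=0$. These vectors are linearly independent. Replacing $y$ by $-y$ if necessary, we have $\angle(x,y)\ge\pi/2$. All signals $sx+ty$ with $s,t>0$ have the same phases, which proves the first claim.

For the second claim, orthonormalize the columns of a $(2d-1)\times d$ Vandermonde matrix with distinct nodes. Any $d$ rows of the resulting matrix are independent. Hence $\sum_j|\gamma_j^Tx||\gamma_j^Ty|$ has a positive minimum over unit vectors $x,y$. When $x$ and $y$ have the same phases, this sum equals $\cos\angle(x,y)$. $\square$

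The next result needs no assumption on the conditioning of $A$.

**Theorem 2.** *For every $A\in\mathbb C^{m\times d}$ with $m\le3d-3$,*
$$
\Delta(A)\ge\frac{3d-2-m}{80\,d}.
$$

We will find a linear family of ambiguous planes and select one with a long uncut arc. The selection is made by the following lemma, in which the vectors $w_j$ may have arbitrary lengths.

**Lemma 2.** *Let $n\ge N\ge1$ and $w_1,\dots,w_n\in\mathbb R^N$. There is $v\in\mathbb R^N$ with $2/3\le\|v\|\le4/3$ and*
$$
|\langle w_j,v\rangle-1|\ge\frac N{32n}\qquad\text{for all }j\in[n].
$$

**Proof:** By compactness, the conclusion passes to limits of the $w_j$. So we may assume that any $N$ of them are linearly independent. Put $\tau=N/(2n)\le1/2$.

We first choose weights. For $s\in\mathbb R^n$ let
$$
H(s)=I+\sum_je^{s_j}w_jw_j^T,\qquad \Phi(s)=\tau\sum_js_j-\log\det H(s).
$$
By the Cauchy–Binet formula, $\det H(s)$ is a combination, with positive coefficients, of the products $\prod_{j\in S}e^{s_j}$ over all $S$ with $|S|\le N$. The largest of the sums $\sum_{j\in S}s_j$ is at least $2\tau\sum_j\max(s_j,0)$. Therefore $\Phi(s)\le\mathrm{const}-\tau\sum_j|s_j|$, and $\Phi$ attains its maximum. At a maximizer, write $\kappa_j=e^{s_j}$ and $H=H(s)$. Stationarity gives
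$$
\kappa_j\,w_j^TH^{-1}w_j=\tau\qquad\text{for all }j.\tag{2}
$$
Summing over $j$ gives $\mathrm{tr}(I-H^{-1})=N/2$. Hence $H$ has a unit eigenvector $v_0$ with eigenvalue at most $2$, and so $\sum_j\kappa_j\langle w_j,v_0\rangle^2\le1$.

Next we move $v_0$ away from the hyperplanes $\langle w_j,v\rangle=1$. Let
$$
\phi(y)=\max\big(\tfrac14-|y-1|,\,0\big)^2,\qquad F(v)=(v-v_0)^TH(v-v_0)+\sum_j\kappa_j\,\phi(\langle w_j,v\rangle),
$$
and let $v$ minimize $F$. Since $\phi(y)\le y^2/9$, we have $\|v-v_0\|^2\le F(v)\le F(v_0)\le1/9$. This gives the bounds on $\|v\|$.

Put $t=\tau/8$, and suppose that $a=|\langle w_j,v\rangle-1|<t/2$ for some $j$. Let $h=(t/\tau)\kappa_jH^{-1}w_j$. By (2),
$$
\langle w_j,h\rangle=t,\qquad h^THh=\kappa_jt^2/\tau .
$$
The function $\phi(y)-y^2$ is concave, so $\phi(y+r)+\phi(y-r)-2\phi(y)\le2r^2$ for all real $y,r$. At $y=\langle w_j,v\rangle$ and $r=t$, this second difference equals
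$$
(\tfrac14-t-a)^2+(\tfrac14-t+a)^2-2(\tfrac14-a)^2=2t^2-(t-a)<2t^2-t/2 .
$$
Consequently,
$$
F(v+h)+F(v-h)-2F(v)<2h^THh+2\sum_l\kappa_l\langle w_l,h\rangle^2-\frac{\kappa_jt}2\le\frac{4\kappa_jt^2}\tau-\frac{\kappa_jt}2=0 .
$$
This contradicts minimality. Hence $|\langle w_j,v\rangle-1|\ge t/2=N/(32n)$ for all $j$. $\square$

**Proof of Theorem 2:** By Theorem 1 we may assume $m\ge2d-1$. Put $n=m-d+1$ and $N=3d-2-m$, so that $1\le N\le n<2d$.

Choose a unit vector $x$ annihilated by the first $d-1$ rows. The set $J=\{j:\gamma_j^Tx\ne0\}$ has at most $n$ elements. The conditions
$$
\mathrm{Re}(x^*v)=0,\qquad \gamma_j^Tv/\gamma_j^Tx\in\mathbb R\quad(j\in J)
$$
are at most $n+1$ real linear equations in $v$. They therefore hold on a real subspace $E$ of dimension $2d-n-1=N$.

Apply Lemma 2 on $E$ to the functionals $L_j(v)=\gamma_j^Tv/\gamma_j^Tx$, $j\in J$, padded with zero functionals. We obtain $v\in E$ with $r=\|v\|\in[2/3,4/3]$ and $|L_j(v)-1|\ge\eta$ for all $j\in J$, where $\eta=N/(32n)$. Now
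$$
\gamma_j^T(v-tx)=\begin{cases}(L_j(v)-t)\,\gamma_j^Tx,&j\in J,\\ \gamma_j^Tv,&j\notin J.\end{cases}
$$
Thus all signals $v-tx$ with $|t-1|<\eta$ have the same phases. Since $v$ is orthogonal to $x$ in $\mathbb R^{2d}$, they sweep out the angle
$$
\int_{1-\eta}^{1+\eta}\frac{r\,dt}{r^2+t^2}\ge2\eta\cdot\frac25=\frac N{40n}\ge\frac N{80d}.\qquad\square
$$

## 4 Random Matrices

When $m\ge3d-2$, the count in the last proof no longer guarantees a nonzero subspace $E$. Ambiguous planes still exist up to $4d-O(\log d)$ by (F2), but (F2) says nothing about the lengths of their arcs. We show that, for a random matrix, such a plane can be deformed until an arc of fixed length opens up.

Throughout this section
$$
A=A_0+\frac\sigma{\sqrt d}\,G,\qquad\|A_0\|\le1,\quad0<\sigma\le1,\tag{3}
$$
where $A_0\in\mathbb C^{m\times d}$ is deterministic and $G$ is standard Gaussian. Since $\Delta$ is invariant under scaling, the choice $A_0=0$, $\sigma=1$ covers Gaussian matrices.

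**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1$, let $d\ge d_0(\delta)$, and let $A$ be as in (3). If $m\le(4-\delta)d$, then with probability at least $1-e^{-d}$,*
$$
\Delta(A)\ge(\sigma/2)^{C/\delta^2}.
$$
*If $m\ge4d-4$, then $\Delta(A)=0$ almost surely.*

We prepare the proof with four lemmas. Appending rows cannot increase $\Delta$. We may therefore append zero rows to $A_0$ and Gaussian rows to $G$, and assume $m=\lfloor(4-\delta)d\rfloor$. Put
$$
n=\lfloor(1-\delta/5)d\rfloor,\qquad k=\lfloor(1-\delta/10)d\rfloor,
$$
and let $B$ consist of the first $n$ columns of $A$. We choose $d_0(\delta)$ so that
$$
n>4,\quad k\ge \frac d2,\quad m<4n-2-2\log_2n,\quad k-n\ge\frac{\delta d}{20},\quad4(d-n)-8\ge\frac{\delta d}2 .\tag{4}
$$
The matrix $B$ supplies an ambiguous plane, and the remaining columns supply the room to deform it.

### 4.1 The Constraint Set

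Consider the row vectors $u_\theta=(\sin\theta,\cos\theta)$ and $u_\theta'=(\cos\theta,-\sin\theta)$. The columns of $X\in\mathbb C^{d\times2}$ satisfy (1) exactly when each row of $AX$ has the form $\omega u_\theta$ with $\omega\in\mathbb C$ and $\theta\in[0,\pi]$. The angle $\theta$ records where that measurement cuts the plane. For fixed $0<\varepsilon<1$, define the closed set
$$
\mathcal Z_\varepsilon=\{Z\in\mathbb C^{m\times2}:\text{ each row is }\omega u_\theta\text{ for some }\omega\in\mathbb C,\ \theta\in[\varepsilon,\pi-\varepsilon]\}.
$$
We call $(Z,N)\in\mathbb C^{m\times2}\times\mathbb C^{m\times2}$ a *normal pair* if, for each $j$, the $j$-th rows can be written as
$$
Z_j=r_je^{i\varphi_j}u_{\theta_j},\qquad N_j=t_je^{i\psi_j}u'_{\theta_j},\tag{5}
$$
where all parameters are real and at least one of the conditions $\theta_j=\varepsilon$, $\theta_j=\pi-\varepsilon$, $\psi_j=\varphi_j+\pi/2$ holds.

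**Lemma 3.** *(i) If $W\notin\mathcal Z_\varepsilon$ and $Z$ is a nearest point of $\mathcal Z_\varepsilon$ to $W$ in the Frobenius norm, then $\big(Z,(W-Z)/\|W-Z\|_F\big)$ is a normal pair.*

*(ii) Let $0<\rho<1$. Every set of normal pairs with $\|Z\|_F\le2$ and $\|N\|_F\le1$ contains a $\rho$-net of itself with at most $(C_1/\rho)^{4m}$ points, where $C_1$ does not depend on $\varepsilon$.*

**Proof:** (i) The nearest point is found row by row. Write a row of $W$ as $\omega(\theta)u_\theta+\zeta(\theta)u'_\theta$. Its projection onto $\mathbb Cu_\theta$ is $\omega(\theta)u_\theta$, and the optimal $\theta$ minimizes $|\zeta(\theta)|^2$ on $[\varepsilon,\pi-\varepsilon]$. Since $d\zeta/d\theta=-\omega$, either $\theta$ is an endpoint or $\mathrm{Re}(\bar\omega\zeta)=0$. In the latter case $\omega=re^{i\varphi}$ and $\zeta=ite^{i\varphi}$ with $r,t$ real.

(ii) There are $3^m$ ways to choose one of the three conditions for each row. After this choice, each row has two free angles modulo $2\pi$. Rounding them to a grid of mesh $c\rho$ changes the $j$-th pair of rows by at most $2c\rho(r_j^2+t_j^2)^{1/2}$. The vector $(r_j,t_j)_{j\in[m]}$ lies in the ball of radius $\sqrt5$ in $\mathbb R^{2m}$, and we round it to a $c\rho$-net of that ball. For small $c$, this covers the set by at most $(C_1/\rho)^{4m}$ balls of radius $\rho/2$. Take one point of the set from each ball that meets it. $\square$

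### 4.2 Transversality

Let $g$ be a standard Gaussian vector in $\mathbb C^D$ with $D\ge d/2$, and let $a\in\mathbb C^D$. Multiplying the maximum of the density by the volume of the ball gives
$$
\mathbb P\Big(\Big\|a+\frac\sigma{\sqrt d}g\Big\|\le t\Big)\le\frac1{D!}\Big(\frac{dt^2}{\sigma^2}\Big)^D\le\Big(\frac{3t}\sigma\Big)^{2D}.\tag{6}
$$

**Lemma 4.** *Let $\mu=(\sigma/1000)^{20/\delta}$. With probability at least $1-4e^{-2d}$, we have $\|A\|\le9$ and, for every $S\subset[m]$ with $|S|=k$,*
$$
\|B^Sy\|\ge\mu\|y\|\quad(y\in\mathbb C^n),\qquad\|(A^S)^*z\|\ge\mu\|z\|\quad(z\in\mathbb C^k).\tag{7}
$$

**Proof:** Applying (F3) to the real and imaginary parts of $\sqrt2\,G$ gives $\|G\|\le5\sqrt{2d}$ with probability at least $1-2e^{-2d}$. In that case $\|A\|\le9$.

If $\|A\|\le9$ and the first inequality of (7) fails, then $\|B^Sy\|\le10\mu$ for some $S$ and some $y$ in a fixed $\mu$-net of the unit sphere. By (6) and (4), this has probability at most
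$$
2^m(3/\mu)^{2n}(30\mu/\sigma)^{2k}\le(360/\sigma)^{2d}\mu^{\delta d/10}\le e^{-2d}.
$$
The same argument bounds the failure probability of the second inequality by $2^m(3/\mu)^{2k}(30\mu/\sigma)^{2d}\le e^{-2d}$. $\square$

The next lemma is the main step. It says that, near the ambiguous planes of $B$, no unit normal to $\mathcal Z_\varepsilon$ is almost annihilated by $A^*$.

**Lemma 5.** *Let $\rho=(\sigma/2)^{C_2/\delta^2}$ with $C_2$ sufficiently large, and fix $\varepsilon\in(0,1)$. With probability at least $1-5e^{-2d}$, the conclusions of Lemma 4 hold and there is no triple $(Y,Z,N)$ with the following properties: $Y\in\mathbb C^{n\times2}$, the columns of $BY$ are orthonormal, $(Z,N)$ is a normal pair, and*
$$
\|N\|_F=1,\qquad\|BY-Z\|_F\le10\rho,\qquad\|A^*N\|_F\le\rho.\tag{8}
$$

**Proof:** Take $C_2$ large enough that $\rho\le\mu/900$. Suppose that the conclusions of Lemma 4 hold and that such a triple exists. Then
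$$
1/9\le s_2(Y)\le s_1(Y)\le1/\mu,\qquad\|Z\|_F\le2.\tag{9}
$$

We first show that $N$ is far from having rank one:
$$
s_2(N)\ge\nu:=\mu^2/400.\tag{10}
$$
Let $\xi=(\xi_1,\xi_2)^T\in\mathbb C^2$ be a unit vector. Put $\xi'=(-\xi_2,\xi_1)^T$ and $h_j=\xi_1\cos\theta_j-\xi_2\sin\theta_j$. By (5),
$$
|N_j\xi|=|t_j||h_j|,\qquad|Z_j\xi'|=|r_j||h_j|.
$$
Let $S$ consist of $k$ indices with the smallest values of $|h_j|$, and put $h=\max_{j\in S}|h_j|$. By (7), (8) and (9),
$$
2h\ge\|Z^S\xi'\|\ge\|B^SY\xi'\|-10\rho\ge\mu/9-10\rho\ge\mu/10 .
$$
Put $\beta=\|N^{S^c}\|_F$. The second inequality of (7) gives
$$
\rho\ge\|A^*N\|_F\ge\mu\|N^S\|_F-9\beta\ge\mu-10\beta .
$$
Thus $h\ge\mu/20$ and $\beta\ge\mu/20$. Since $|h_j|\ge h$ outside $S$, we obtain $\|N\xi\|\ge h\beta\ge\nu$. This proves (10).

We now discretize. The set of $Y\in\mathbb C^{n\times2}$ satisfying (9) contains a $\rho$-net with at most $(5/(\mu\rho))^{4n}$ points. By Lemma 3, the set of normal pairs with $\|Z\|_F\le2$, $\|N\|_F=1$ and $s_2(N)\ge\nu$ contains a $\rho$-net with at most $(C_1/\rho)^{4m}$ points. Both nets are deterministic. Since $\|A\|\le9$, some triple from these nets satisfies
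$$
\|BY-Z\|_F\le20\rho,\qquad\|A^*N\|_F\le10\rho.\tag{11}
$$

Fix a triple from the nets. Pad $Y$ with zero rows to a $d\times2$ matrix and factor it as $U_1R$, where $[U_1\ U_2]$ is unitary and $R$ is $2\times2$. Factor $N=QR'$, where $Q$ has orthonormal columns and $R'$ is $2\times2$. Then $s_2(R)\ge1/9$ and $s_2(R')\ge\nu$, so (11) implies
$$
\|AU_1-ZR^{-1}\|_F\le180\rho,\qquad\|Q^*AU_2\|_F\le10\rho/\nu .
$$
The matrices $GU_1$ and $Q^*GU_2$ are independent and standard Gaussian, with $2m$ and $2(d-2)$ entries respectively. By (6) and the union bound, the probability that (11) holds for some triple from the nets is at most
$$
\Big(\frac5{\mu\rho}\Big)^{4n}\Big(\frac{C_1}\rho\Big)^{4m}\Big(\frac{540\rho}\sigma\Big)^{4m}\Big(\frac{30\rho}{\nu\sigma}\Big)^{4d-8}\le(2/\sigma)^{C_3d/\delta}\,\rho^{\,4(d-n)-8}.
$$
Here $C_3$ does not depend on $C_2$. By (4), the last factor is at most $(\sigma/2)^{C_2d/(2\delta)}$. So the probability is at most $e^{-2d}$ when $C_2$ is large enough. $\square$

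### 4.3 Opening an Arc

From now on $\varepsilon=\rho^2/4$. The next lemma includes a small offset $q$, which will be used in Section 5.

**Lemma 6.** *On the event of Lemma 5, for every $q\in\mathbb C^m$ with $\|q\|\le\rho^2/2$ there are $p_+,p_-\in\mathbb C^d$ such that*
$$
\mathrm{sign}(Ap_++q)=\mathrm{sign}(Ap_-+q),\qquad\frac1{10}\le\|p_\pm\|\le\frac3\mu,\qquad\angle(p_+,p_-)\ge\frac{\varepsilon\mu^2}{400}.
$$

**Proof:** By (4), (F2) and Lemma 1, $B$ has an ambiguous plane. The matrix $B$ is injective by (7). Summing (1) over $j$ shows that the Hermitian inner product is real on the image of this plane. Real Gram–Schmidt orthogonalization therefore gives a basis $Y\in\mathbb C^{n\times2}$ of the plane such that $BY$ has orthonormal columns. Let $X_0\in\mathbb C^{d\times2}$ be $Y$ padded with zero rows, so that $AX_0=BY$.

Each row of $BY$ has the form $\omega_ju_{\theta_j}$ with $\theta_j\in[0,\pi]$. Moving each $\theta_j$ by at most $\varepsilon$ shows that $\mathrm{dist}(BY,\mathcal Z_\varepsilon)\le\sqrt2\,\varepsilon$, where distances are taken in the Frobenius norm. Put $E=[q\ \ 0]\in\mathbb C^{m\times2}$, and let $X$ minimize the continuous coercive function
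$$
\Psi(X)=\mathrm{dist}(AX+E,\mathcal Z_\varepsilon)+\rho\|X-X_0\|_F
$$
over $\mathbb C^{d\times2}$. Since $\Psi(X_0)\le\sqrt2\,\varepsilon+\rho^2/2\le\rho^2$, we have
$$
\|X-X_0\|_F\le\rho,\qquad\mathrm{dist}(AX+E,\mathcal Z_\varepsilon)\le\rho^2 .
$$

Suppose that $W=AX+E$ is not in $\mathcal Z_\varepsilon$. Let $Z\in\mathcal Z_\varepsilon$ be nearest to $W$, and put $N=(W-Z)/\|W-Z\|_F$. By Lemma 3, $(Z,N)$ is a normal pair. Bounding the distance to $\mathcal Z_\varepsilon$ by the distance to $Z$ gives, as $t\downarrow0$,
$$
\Psi(X-tA^*N)\le\Psi(X)-t\|A^*N\|_F^2+t\rho\|A^*N\|_F+o(t).
$$
Minimality yields $\|A^*N\|_F\le\rho$. Moreover,
$$
\|BY-Z\|_F\le\|A(X_0-X)\|_F+\|E\|_F+\|W-Z\|_F\le9\rho+\tfrac32\rho^2\le10\rho .
$$
This contradicts Lemma 5. Hence $AX+E\in\mathcal Z_\varepsilon$.

Write $X=[x\ \ v]$ and put $p_\pm=x\pm\varepsilon v$. For each $j$ there are $\omega\in\mathbb C$ and $\theta\in[\varepsilon,\pi-\varepsilon]$ with
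$$
\gamma_j^Tp_\pm+q_j=\omega(\sin\theta\pm\varepsilon\cos\theta).
$$
Both real factors are positive because $\tan\varepsilon>\varepsilon$. So the two phase vectors are equal.

Finally, $Y$ satisfies the bounds in (9), so $1/10\le s_2(X)\le s_1(X)\le2/\mu$. This gives the bounds on $\|p_\pm\|$. The real parallelogram spanned by $p_+$ and $p_-$ has area at least $2\varepsilon s_2(X)^2$, while $\|p_+\|\|p_-\|\le2s_1(X)^2$. Thus $\sin\angle(p_+,p_-)\ge\varepsilon\mu^2/400$. $\square$

**Proof of Theorem 3:** Apply Lemma 6 with $q=0$. With probability at least $1-5e^{-2d}\ge1-e^{-d}$, we obtain
$$
\Delta(A)\ge\rho^2\mu^2/1600\ge(\sigma/2)^{C/\delta^2}.
$$
The last assertion follows from (F1) and Lemma 1, because the law of $A$ has a density. $\square$

**Remark 2.** For a Gaussian matrix with $2d-1\le m\le(4-\delta)d$, almost every signal is almost surely recovered exactly [5, Theorem 6]. The signals produced by Theorem 3 thus lie in a set of measure zero. Noiseless experiments with randomly drawn signals will not detect them, although their error does not decrease with the dimension.

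## 5 Affine Linear Measurement Phase

We now observe $\mathrm{sign}(Ax+b)$ with a known offset $b\in\mathbb C^m$. Chen and Ng [5, Theorem 13] constructed a pair $[A\ b]$ with $3d$ rows that recovers every signal exactly. With fewer rows, the worst-case error is infinite. The argument is the phase-only counterpart of the lower bound for affine phase retrieval in [13].

**Theorem 4.** *If $m\le3d-1$, then for every $[A\ b]\in\mathbb C^{m\times(d+1)}$ the map $x\mapsto\mathrm{sign}(Ax+b)$ is constant on some half-line. In particular, $m'(d)=3d$.*

**Proof:** If $\mathrm{rank}(A)<d$, take a half-line in the kernel. Otherwise choose $x$ such that $Ax+b$ has at least $d$ zero entries. For each of the at most $2d-1$ nonzero entries, require $\lambda_j=\gamma_j^Ty/(\gamma_j^Tx+b_j)$ to be real. These real linear equations have a solution $y\ne0$. Each entry of $A(x+ty)+b$ is then either $t\gamma_j^Ty$ or $(1+t\lambda_j)(\gamma_j^Tx+b_j)$. Its phase is constant for all sufficiently large $t$. $\square$

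An offset therefore lowers the minimal number from about $4d$ to $3d$. The next result shows that this saving also requires a special matrix. For a random matrix no offset achieves it, even approximately and even if the offset is chosen after the matrix is known.

**Theorem 5.** *Let $0<\delta\le1$, $d\ge d_0(\delta)$ and $m\le(4-\delta)d$, and let $A$ be as in (3). Put $\varepsilon_*=(\sigma/2)^{C/\delta^2}$, with $C$ a sufficiently large absolute constant. With probability at least $1-e^{-d}$, for every nonzero $b\in\mathbb C^m$ there are $x_+,x_-\in\mathbb C^d$ such that*
$$
\mathrm{sign}(Ax_++b)=\mathrm{sign}(Ax_-+b),\qquad\|b\|\le\|x_\pm\|\le\|b\|/\varepsilon_*,\qquad\angle(x_+,x_-)\ge\varepsilon_* .
$$

**Proof:** Append rows to $A$ as in Section 4, and append zeros to $b$. The event of Lemma 5 does not depend on $b$. On this event, apply Lemma 6 with $q=\eta b$, where $\eta=\rho^2/(2\|b\|)$, and put $x_\pm=p_\pm/\eta$. Then $Ax_\pm+b=(Ap_\pm+q)/\eta$, so the phases agree. The angle is at least $\rho^2\mu^2/1600$, and the norms lie between $\|b\|/(5\rho^2)$ and $6\|b\|/(\mu\rho^2)$. $\square$

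## 6 Conclusion

We have studied the worst-case error of phase-only reconstruction below the threshold for exact recovery of all signals. An error tending to zero requires $(3-o(1))d$ measurements for every matrix. For Gaussian matrices, and for arbitrary matrices subject to Gaussian perturbations of fixed relative size, it requires $(4-o(1))d$. For these random matrices, approximate and exact recovery of all signals thus have the same threshold to first order.

Two questions remain. First, Theorem 3 does not exclude a finely tuned sequence of deterministic matrices with $m/d\to\lambda\in[3,4)$ and $\Delta(A)\to0$. In that range our bounds for arbitrary matrices give no positive constant. Second, the bound in Theorem 3 decays rapidly as $\delta\to0$. We do not know whether the true error of a Gaussian matrix tends to zero or jumps as $m/d$ increases to $4$.
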